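# Minimax estimation of quadratic regression functionals under irregular errors

Claude

*Autonomous unpublished manuscript*

We find the minimax rate for estimating a weighted integral of a squared derivative of a Hölder regression function when the errors are bounded and their density behaves like the power $\alpha-1$ of the distance to each endpoint, $0<\alpha<2$. There is one covariate, the weight is smooth and vanishes near the boundary, and the Hölder ball is known. The design density is bounded above and below, and is either known or Hölder of a specified order. The error density is known or, if $\alpha\ge1/2$, known only through $\alpha$. The rate is exact, apart from logarithmic factors on certain phase boundaries. It is attained by using clusters of neighbouring observations whose errors lie alternately near the two endpoints. As far as the smoothness permits, the best cluster size changes at $\alpha=3/4,\,1/2,\,3/8,\ldots$. For exponential errors we obtain the rate up to a logarithmic factor. At low smoothness it is polynomially slower than the rate for uniform errors, although both densities have a jump.

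*Keywords:* boundary regression; divided difference; elbow phenomenon; minimax lower bound; non-regular errors

## 1. Introduction

Suppose that we observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where the $X_i$ have density $f$ on $[0,1]$, the $\varepsilon_i$ have density $g$, and all these variables are independent. Our object is

$$\theta_\nu(m)=\int[m^{(\nu)}(x)]^2w(x)\,dx,\qquad \nu=1,2,\ldots, \tag{1.2}$$

for a given weight $w$. Such integrals enter formulae for optimal bandwidths, and they measure departure from a polynomial model.

Huang and Fan (1999) estimate (1.2) by local polynomials, assuming only moment conditions on the errors. They obtain the rate $n^{-1/2}$ when $m$ has smoothness $s>2\nu+1/2$, and conjecture that their variance is the information bound. In the density and white noise models the optimal rate is

$$n^{-1/2}+n^{-4(s-\nu)/(4s+1)}, \tag{1.3}$$

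with an elbow at $s=2\nu+1/4$; see Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991). Efromovich and Samarov (2000) study adaptive estimation in regression.

The assumptions of Huang and Fan also admit uniform errors and other laws with infinite Fisher information, for which (1.3) is the wrong benchmark. The parametric theory of such laws is given by Ibragimov and Has'minskii (1981). Hall and Van Keilegom (2009) and Jirak *et al.* (2014) treat estimation of the curve, and Meister and Reiß (2013) relate errors with jumps to Poisson boundary models. Functionals of a boundary are studied by Korostelev and Tsybakov (1993), Kim and Korostelev (2000) and Reiß and Selk (2017); the rate for linear functionals is $n^{-(s+1/2)/(s+1)}$. The work closest to ours is Reiß and Wahl (2019). In the one-sided Poisson model with $s\le1$ they obtain this same rate for $\int\Phi(m)$, so that no elbow appears. We know of no corresponding determination of the rate for (1.2) over all smoothness levels, even for uniform errors.

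Let $g$ behave like the power $\alpha-1$ of the distance to each end of a bounded support, where $0<\alpha<2$. Put

$$H=n^{-1/(\alpha s+1)},\qquad s_j=\min(j,s),$$

$$\gamma_j=j+(j+1)\alpha s_j+4(s-s_j),\qquad \gamma=\min_{1\le j\le\lceil s\rceil}\gamma_j. \tag{1.4}$$

Under Conditions A below, for known $g$ and every $s>\nu\ge1$, we show that the minimax root mean square error is of order

$$r_n=H^{s+1/2}+H^{2(s-\nu)+1/2}+H^{2(s-\nu)(1+1/\gamma)}. \tag{1.5}$$

Our bounds leave a logarithmic gap only if $\gamma=4(s-\nu)$ or the minimum in (1.4) is tied. For $\alpha\ge1/2$ the same rate is attained when only the index $\alpha$ of $g$ is known.

For uniform errors there is no gap, and the rate is

$$n^{-\frac{2s+1}{2s+2}}+n^{-\frac{8s(s-\nu)}{(s+1)(4s-1)}}. \tag{1.6}$$

For standard exponential errors we obtain, up to a logarithmic factor,

$$n^{-\frac{2s+1}{2s+2}}+n^{-\frac{(s-\nu)(4s+1)}{2s(s+1)}}. \tag{1.7}$$

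For example, when $\nu=2$ and $s=3$, the rates (1.3), (1.6) and (1.7) are $n^{-4/13}$, $n^{-6/11}$ and $n^{-13/24}$. Thus derivatives bring back the elbow. Moreover, the order of the singularity of $g$, which governs estimation of the curve, does not determine the rate for a quadratic functional.

Close pairs of design points have been used for variance estimation by Robins *et al.* (2008) and Shen *et al.* (2020). Our estimator uses clusters that are close in $x$ and also extreme in $\varepsilon$. The main difficulty is to show that no other arrangement of observations does better. For this we write the errors as a mixture of regular ones, hide a rapid oscillation beneath a random function with many scales, and bound the resulting score by polynomial interpolation.

Section 2 introduces two tools, and Section 3 builds the estimator from them. The upper and lower bounds are stated in Section 4. Exponential errors are treated in Section 5, and all proofs are collected in Section 6.

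## 2. Differences of irregular observations

Fix $s>\nu\ge1$ and put $\ell=\lceil s\rceil-1$. Let $\Sigma$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\ldots,\ell$ are bounded by $L$ and which satisfy

$$|m^{(\ell)}(x)-m^{(\ell)}(y)|\le L|x-y|^{s-\ell}.$$

Both $s$ and $L$ are known.

**Conditions A.**

(A1) The weight $w$ is non-negative, infinitely differentiable and not identically zero, with compact support in $(0,1)$.

(A2) The error density is $g(y)=(b^2-y^2)^{\alpha-1}q(y)$ for $|y|<b$ and zero elsewhere. Here $0<\alpha<2$, and $q$ is positive and twice continuously differentiable on $[-b,b]$.

(A3) The density $f$ lies between two known positive constants. Either $f$ is known, or it belongs to a known Hölder ball of order $1/(2\alpha s)$.

We centre the support of $g$ rather than its mean, since adding a constant to $m$ does not change $\theta_\nu$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$ or the particular $f$, and $n$ is assumed large. Fix an infinitely differentiable $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $(-2,2)$. Write $\chi_p(z)=z^p\chi(z)$.

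The first tool estimates a power of a small linear combination of means. Let $a_0,\ldots,a_j$ be non-zero, let $p\in\{0,1,2\}$, and put $\lambda=(j+1)\alpha$ and $J=\lfloor\lambda\rfloor+1$. The Weyl derivative of $\chi_p$ of order $\lambda$ is

$$\Omega(z)=\frac{(-1)^J}{\Gamma(J-\lambda)}\int_0^\infty\chi_p^{(J)}(z+y)\,y^{J-\lambda-1}\,dy .$$

Set $\kappa_\pm=\Gamma(\alpha)(2b)^{\alpha-1}q(\mp b)$ and $\kappa=\prod_l\kappa_{\operatorname{sign}a_l}|a_l|^{-\alpha}$. For a tolerance $\eta>0$, define

$$T(y_0,\ldots,y_j)=\kappa^{-1}\eta^{p-\lambda}\,\Omega\Big(\eta^{-1}\sum_{l=0}^j(a_ly_l+|a_l|b)\Big). \tag{2.1}$$

**Lemma 2.1.** *Assume (A2), $c\le|a_l|\le C$ and $\eta\le C$. Let $y_l=\delta_l+\varepsilon_l$, where $\tau=\sum a_l\delta_l$ satisfies $|\tau|\le\eta$. Then*

$$|\mathrm ET-\tau^p|\le C\eta^{p+1},\qquad |T|\le C\eta^p\prod_{l=0}^j\eta^{-\alpha}1\{b-|\varepsilon_l|\le C\eta\}.$$

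The second tool is a version of Calderón's reproducing formula. For $0=t_0<t_1<\cdots<t_j$, define the divided difference

$$\Delta_{h,t}u(x)=\sum_{l=0}^j\frac{u(x+ht_l)}{\prod_{i\ne l}(t_l-t_i)}.$$

A *window of order $j$* is a bounded function $W$ on $\mathbb R^j$ supported in a compact subset of $\{0<t_1<\cdots<t_j\le1\}$. Put

$$D_h(u,v;W)=\iint\Delta_{h,t}u(x)\,\Delta_{h,t}v(x)\,W(t)\,dt\,dx.$$

**Lemma 2.2.** *Let $1\le k\le\ell$ and $1\le j\le\ell+1$. There are windows $W_0$ and $W$, of orders $1$ and $j$, with the following property. If $u$ and $v$ are supported in $[0,1]$ and have $C^s(\mathbb R)$ norms at most $C$, then*

$$\int u^{(k)}v^{(k)}=H^{-2k}D_H(u,v;W_0)+\int_0^HD_h(u,v;W)\,h^{-2k-1}\,dh, \tag{2.2}$$

*and $|D_h(u,v;W)|\le Ch^{2s}$. The windows do not depend on $H$.*

## 3. Estimators

Assume for now that $g$ is known, and split the sample into three parts of nearly equal size. From the first part form

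$$\mathcal C=\{\mu\in\Sigma:\ |Y_i-\mu(X_i)|\le b\text{ for every }i\text{ in this part}\}.$$

This set is compact in the uniform norm and contains $m$. Select $\tilde m\in\mathcal C$ measurably, and define the observable local width

$$A(x)=H^s+\sup_{\mu\in\mathcal C}\ \sup_{|y-x|\le H}|\mu(y)-\tilde m(y)|.$$

On a fixed neighbourhood of the support of $w$, let $\bar m$ be the convolution of $\tilde m$, at bandwidth $H$, with a smooth compactly supported kernel that reproduces polynomials of degree $\ell$. Put $\delta=m-\bar m$.

**Lemma 3.1.** *Under Conditions A, $\mathrm EA(x)^k\le C_kH^{sk}$ for all $k\ge1$. Let $\zeta$ be a fixed smooth function, let $0\le j\le\ell+1$, and let $t$ range over the support of a window of order $j$ if $j\ge1$. Then, for $h\le H$ and $x$ within $H$ of the support of $w$,*

$$|\Delta_{h,t}(\zeta\delta)(x)|\le\eta(x):=C_0A(x)(h/H)^{s_j}, \tag{3.1}$$

*where $C_0$ is a known constant that does not depend on $g$.*

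There are smooth functions $w_0,\ldots,w_\nu$, determined by $w$ and vanishing off its support, such that

$$\theta_\nu(m)=\theta_\nu(\bar m)+2\int\psi\delta+\int w_0\delta^2+\sum_{k=1}^\nu\int(w_k\delta)^{(k)}\delta^{(k)}, \tag{3.2}$$

where $\psi=(-1)^\nu(w\bar m^{(\nu)})^{(\nu)}$. Indeed, Leibniz's rule and repeated integration by parts show that $\int w(\delta^{(\nu)})^2-\int(w\delta)^{(\nu)}\delta^{(\nu)}$ is a sum of smoothly weighted integrals of $(\delta^{(k)})^2$ with $k<\nu$. Induction on $\nu$ then gives (3.2). Differentiating the kernel shows that

$$\|\psi\|_\infty\le C(1+H^{s-2\nu}). \tag{3.3}$$

Choose $j$ to attain the minimum in (1.4). Apply (2.2) to each term of the sum in (3.2), after cutting $\delta$ off smoothly away from the support of $w$. For a constant $B>\max_k\|w_k\|_\infty$,

$$4B\,\Delta(w_k\delta)\,\Delta\delta=\{\Delta((B+w_k)\delta)\}^2-\{\Delta((B-w_k)\delta)\}^2 .$$

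All unknown terms are thereby expressed through integrals of the form

$$D=\iint V(x,t)\Big\{\sum_{l=0}^ja_l(x,t)\,\delta(x+ht_l)\Big\}^p\,dt\,dx. \tag{3.4}$$

Here $p$ is 1 or 2, and the order $j$ is 0, 1 or the chosen value. If $j=0$, there is no integral over $t$ and we set $h=H$. The variable $x$ stays within $H$ of the support of $w$, the $|a_l|$ lie between positive constants, and the sum in braces obeys (3.1).

Let $\hat f=f$ if $f$ is known. Otherwise let $\hat f$ be a kernel estimator from the second part of the sample, truncated to the bounds in (A3). The usual pointwise bound (Tsybakov 2009, Section 1.2) gives $\mathrm E(\hat f(x)-f(x))^2\le CH$ near the support of $w$.

Define $\hat D$ as the average, over ordered tuples $(i_0,\ldots,i_j)$ of distinct indices in the third part, of

$$\frac{V(x,t)}{h^j\prod_l\hat f(X_{i_l})}\;T\big(Y_{i_0}-\bar m(X_{i_0}),\ldots,Y_{i_j}-\bar m(X_{i_j})\big). \tag{3.5}$$

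In this expression $x=X_{i_0}$ and $t_l=(X_{i_l}-x)/h$, and $T$ has coefficients $a_l(x,t)$ and tolerance $\eta(x)$. The coefficients of a divided difference alternate in sign. Hence a cluster contributes only if its errors are alternately close to $b$ and $-b$.

**Lemma 3.2.** *Under Conditions A, with $\rho=h/H\le1$,*

$$\mathrm E(\hat D-D)^2\le C\bar V^2H^{2ps+1}\rho^{\,2ps_j-j-(j+1)\alpha s_j},$$

*where $\bar V$ is any non-random bound for $|V|$. For $p=2$ the exponent of $\rho$ equals $4s-\gamma_j$.*

To obtain $\hat\theta_\nu$, restrict the integrals over $h$ to $h\ge h_*:=H^{1+1/\gamma}$, replace every $D$ by $\hat D$, and truncate the result to $[0,L^2\int w]$.

## 4. Rates of convergence

**Theorem 4.1.** *Assume Conditions A, with $g$ known and $s>\nu\ge1$. If $\gamma\ne4(s-\nu)$, then*

$$\sup_{m\in\Sigma}\{\mathrm E(\hat\theta_\nu-\theta_\nu(m))^2\}^{1/2}\le Cr_n .$$

*If $\gamma=4(s-\nu)$, the bound holds with an extra factor $\log n$.*

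**Theorem 4.2.** *Assume Conditions A and $s>\nu\ge1$. If the minimum in (1.4) is attained at only one $j$, then*

$$\inf_{\tilde\theta}\sup_{m\in\Sigma}\{\mathrm E(\tilde\theta-\theta_\nu(m))^2\}^{1/2}\ge cr_n,$$

*where the estimators $\tilde\theta$ may depend on $f$ and $g$. If the minimum is tied, the bound holds with an extra factor $(\log n)^{-C}$.*

**Remark 1.** We have $\gamma_j-\gamma_{j-1}=2\alpha j-3$ for $2\le j\le\ell$, while $\gamma_{\ell+1}-\gamma_\ell$ lies between $1+\alpha\ell$ and $2\alpha(\ell+1)-3$. For $\alpha>3/4$, pairs are therefore optimal and $\gamma=4s-3+2\alpha$. Neither logarithmic case then occurs. For $j\ge2$ and $s>j$, clusters of $j+1$ points are optimal when

$$\frac3{2j+2}<\alpha<\frac3{2j}.$$

The last term of (1.5) dominates whenever $s-\nu<1/4$. Thus every cluster size governs the minimax rate for some values of the parameters.

**Remark 2.** One might try to predict the answer by replacing $n$ in (1.3) with the effective sample size $H^{-(2s+1)}$. This would give $\gamma=4s+1$. The true value is smaller for every $\alpha<2$, and the exponents of (1.3) are recovered as $\alpha\uparrow2$. For uniform errors the elbow is at

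$$s=\tfrac18\big\{8\nu+1+\sqrt{(8\nu+1)^2-8}\big\}.$$

The estimator depends on $g$ only through $\alpha$, $b$ and $\kappa_\pm$. The last three quantities can often be estimated without loss.

**Theorem 4.3.** *Assume Conditions A, $s>\nu\ge1$ and $\gamma>2s$; the last inequality always holds if $\alpha\ge1/2$. Then the bounds of Theorem 4.1 are attained by an estimator that depends on $g$ only through $\alpha$.*

In particular, when the errors are uniform with unknown variance and $s>2\nu+1/2$, the optimal mean square error is polynomially smaller than the $n^{-1}$ of Huang and Fan (1999). This has no bearing on their conjecture for Gaussian errors.

## 5. One-sided errors

For both uniform and exponential errors, a shift by $t$ has squared Hellinger distance of order $|t|$. With exponential errors, however, two neighbouring observations cannot enclose the curve from opposite sides. The effect is to change $\gamma$ from $4s-1$ to $4s$.

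**Theorem 5.1.** *Let $g(y)=e^{-y}$ for $y>0$, let $s>\nu\ge1$, and assume (A1) and (A3) with $\alpha=1$. If $r_n'$ denotes (1.7), then*

$$cr_n'\le\inf_{\tilde\theta}\sup_{m\in\Sigma}\{\mathrm E(\tilde\theta-\theta_\nu(m))^2\}^{1/2}\le Cr_n'(\log n)^C .$$

The elbow is now at $s=\nu+\sqrt{\nu^2+\nu/2}$. We do not treat other one-sided laws, several covariates, or adaptation to $s$ and $\alpha$.

## 6. Proofs

**Proof of Lemma 2.1.** The argument of $\Omega$ in (2.1) is $(\tau+Z)/\eta$, where

$$Z=\sum_l|a_l|(b+\varepsilon_l\operatorname{sign}a_l)$$

is a sum of non-negative terms. The function $\Omega$ is bounded on $[-1,2]$ and vanishes on $[2,\infty)$. Hence $T=0$ unless $Z\le3\eta$, which gives the second bound.

Near zero, the $l$th term of $Z$ has density $\kappa_{\operatorname{sign}a_l}|a_l|^{-\alpha}z^{\alpha-1}(1+O(z))/\Gamma(\alpha)$. By the beta integral, $Z$ has density $\kappa z^{\lambda-1}(1+O(z))/\Gamma(\lambda)$ there. The beta integral and Taylor's formula also give

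$$\int_0^\infty\Omega(x+z)\frac{z^{\lambda-1}}{\Gamma(\lambda)}\,dz=\frac{(-1)^J}{(J-1)!}\int_0^\infty\chi_p^{(J)}(x+y)\,y^{J-1}\,dy=\chi_p(x).$$

Taking $x=\tau/\eta$ proves the first bound for small $\eta$. When $\eta$ is bounded away from zero, it follows from the boundedness of $T$. □

**Proof of Lemma 2.2.** Let $a_l(t)$ be the coefficients of $\Delta_{h,t}$. With the unitary Fourier transform,

$$D_h(u,v;W)=\int M_W(h\omega)\operatorname{Re}(\hat u\bar{\hat v})(\omega)\,d\omega,\qquad M_W(\omega)=\int\Big|\sum_la_l(t)e^{i\omega t_l}\Big|^2W(t)\,dt .$$

Start with a non-negative window of order $j$ and positive integral, and call its multiplier $M_1$. It is bounded and non-negative. The Hermite–Genocchi formula for divided differences gives $M_1(\omega)=c\,\omega^{2j}\mathrm E\cos(\omega Z)$, with $Z$ bounded and non-degenerate. So the Taylor coefficient of $\omega^{2p}$ is non-zero exactly when $p\ge j$.

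The operation $S_pM(\omega)=M(\omega)-4^pM(\omega/2)$ preserves the class of multipliers of windows of order $j$. It removes the term in $\omega^{2p}$ and multiplies the other Taylor coefficients by non-zero numbers. Put $M=S_j\cdots S_{\ell+1}M_1$. Then

$$|M(\omega)|\le C\min(1,|\omega|^{2\ell+4}). \tag{6.1}$$

We claim that $I(M)=\int_0^\infty M(\omega)\omega^{-2k-1}d\omega$ is non-zero. If $k<j$, then

$$I(M)=I(M_1)\prod_{p=j}^{\ell+1}(1-4^{p-k})\ne0.$$

If $k\ge j$, write $M=S_kM_2$. The function $F(\omega)=M_2(\omega)/\omega^{2k}$ is smooth, non-zero at the origin and zero at infinity. Frullani's formula gives

$$I(M)=\int_0^\infty\{F(\omega)-F(\omega/2)\}\frac{d\omega}\omega=-F(0)\log2\ne0.$$

Normalize so that $I(M)=1$, and let $W$ be the corresponding window. Then $\int_0^\infty M(h\omega)h^{-2k-1}dh=\omega^{2k}$.

Since $\sum_l a_l(t)=0$, we can write $M(\omega)=\int(1-\cos\omega z)\Upsilon(z)\,dz$, with $\Upsilon$ bounded and supported in some interval $[c,1]$. By (6.1), $\int z^{2k}\Upsilon(z)\,dz=0$. Consequently

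$$W_0(y)=\tfrac12y^{1-2k}\int_0^yz^{2k}\Upsilon(z)\,dz$$

is a window of order one. The substitution $hz=Hy$ shows that

$$\int_H^\infty M(h\omega)h^{-2k-1}dh=H^{-2k}M_{W_0}(H\omega).$$

This proves (2.2). Finally, compactly supported $C^s$ functions satisfy $\int_{|\omega|>R}|\hat u|^2\le CR^{-2s}$. Summing over dyadic frequency bands and using (6.1) gives $|D_h|\le Ch^{2s}$. □

**Proof of Lemma 3.1.** We use the following interpolation fact. Let $u^{(\ell)}$ have $(s-\ell)$-Hölder constant at most $C$ on an interval $I$. Divide $I$ into $2\ell+1$ equal pieces, and suppose that each contains a point where $|u|\le\eta$. Taylor expansion and Lagrange interpolation at points of alternate pieces give

$$\sup_I|u^{(k)}|\le C(\eta+|I|^s)|I|^{-k},\qquad 0\le k\le\ell. \tag{6.2}$$

For $2\le t\le1/H$, choose $I\subset[0,1]$ of length $tH$ that contains $[x-H,x+H]\cap[0,1]$. With probability at least $1-C\exp(-ct^{\alpha s+1})$, each piece contains an observation whose error is within $(tH)^s$ of $-b$, and one whose error is within $(tH)^s$ of $b$. If $\mu\in\mathcal C$, then $\mu-m\le(tH)^s$ at the first point and $\mu-m\ge-(tH)^s$ at the second. Continuity and (6.2) give $A(x)\le C(tH)^s$. Since $A$ is bounded, the moment bounds follow.

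The function $u=\zeta\delta$ has bounded $C^s$ norm, and $|u|\le CA(x)$ on $[x-H,x+H]$. By (6.2), $|u^{(j)}|\le CA(x)H^{-j}$ there for $j\le\ell$. The mean value theorem for divided differences gives (3.1) for these $j$. For $j=\ell+1$, subtracting the Taylor polynomial gives $|\Delta_{h,t}u|\le Ch^s\le CA(x)(h/H)^s$. □

**Proof of Lemma 3.2.** Take $\bar V=1$, put $\bar\eta=H^s\rho^{s_j}$, and condition on the first two parts of the sample. By Lemma 2.1, the bias is at most

$$C\iint\eta(x)^p\Big\{\eta(x)+\sum_l|\hat f-f|(x+ht_l)\Big\}\,dt\,dx.$$

Its mean square is at most $C\bar\eta^{2p}H$, because $s>1$ and $\hat f$ is independent of $A$.

Let $K$ denote the kernel (3.5). Hoeffding's decomposition bounds the conditional variance by $C\sum_{\mathcal S}n^{-|\mathcal S|}\mathrm EK_{\mathcal S}^2$. Here $\mathcal S$ runs over non-empty sets of arguments, and $K_{\mathcal S}$ is the expectation of $|K|$ given the arguments in $\mathcal S$.

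Let $|\mathcal S|=k$. Integrate out the other errors using Lemma 2.1 and $P(b-|\varepsilon|\le C\eta)\le C\eta^\alpha$. Then apply the Cauchy–Schwarz inequality to the other design points, which range over a set of volume at most $Ch^{j+1-k}$. This gives

$$\mathrm EK_{\mathcal S}^2\le Ch^{1-k}\int\eta(x)^{2p-k\alpha}\,dx .$$

By Lemma 3.1 and $A\ge H^s$, the integral has expectation at most $C\bar\eta^{2p-k\alpha}$. Since $nh\bar\eta^\alpha=\rho^{1+\alpha s_j}\le1$, the expected variance is at most

$$C\bar\eta^{2p}h\sum_{k=1}^{j+1}(nh\bar\eta^\alpha)^{-k}\le C\bar\eta^{2p}H\rho^{-j-(j+1)\alpha s_j}.$$

This also dominates the mean square of the bias. □

**Proof of Theorem 4.1.** By (3.3) and Lemma 3.2, the linear term in (3.2) is estimated with root mean square error at most $C(H^{s+1/2}+H^{2(s-\nu)+1/2})$. The term containing $w_0$ and the terms $H^{-2k}D_H$ contribute at most $CH^{2(s-\nu)+1/2}$. By Lemma 2.2, omitting $h<h_*$ costs at most $Ch_*^{2(s-\nu)}$, which is the last term of (1.5).

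By Minkowski's inequality, the remaining error is at most

$$CH^{2(s-\nu)+1/2}\int_{H^{1/\gamma}}^1\rho^{\,2(s-\nu)-\gamma/2}\,\frac{d\rho}\rho .$$

This is $O(h_*^{2(s-\nu)})$ if $\gamma>4(s-\nu)$, and $O(H^{2(s-\nu)+1/2})$ if $\gamma<4(s-\nu)$. Equality gives one extra logarithm. □

**Proof of Theorem 4.2.** Choose a closed interval $I$ on which $w>0$ and $w^{(\nu)}\ne0$. Fix a non-zero smooth function $\phi\ge0$ supported in $(-1/2,1/2)$. Throughout, $c_0$ is a sufficiently small constant.

*Step 1: the first two terms.* Place in $I$ a number of order $1/H$ of disjoint intervals of length $H$, with midpoints $z_k$. For independent fair $\xi_k\in\{0,1\}$, let

$$m(x)=\pm c_0x^\nu+c_0H^s\sum_k\xi_k\phi((x-z_k)/H).$$

Then $m\in\Sigma$ and $\theta_\nu(m)=\text{constant}+\sum_k\xi_kD_k$. Integrating the cross term by parts and choosing the sign suitably gives $D_k\ge c(H^{s+1}+H^{2(s-\nu)+1})$.

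The squared Hellinger distance between $g$ and its shift by a small $t>0$ is at most

$$Ct^\alpha+Ct^2\int_t^{b}z^{\alpha-3}dz\le Ct^\alpha.$$

Changing one $\xi_k$ therefore changes the law of the sample by a squared Hellinger distance of at most $Cc_0^\alpha$. So each $\xi_k$ has expected posterior variance at least $c$. The $\xi_k$ are independent under the posterior, and hence the Bayes risk is at least

$$c\sum_kD_k^2\ge c(H^{2s+1}+H^{4(s-\nu)+1}).$$

This proves the theorem if $\gamma\le4(s-\nu)$. From now on assume that $\gamma>4(s-\nu)$.

*Step 2: a path of priors.* Use the coordinates $x_i=X_i/H$ and $y_i=Y_i/(c_0H^s)$. Let $\rho$ be a negative power of two, to be chosen. A *cell* is an interval $[z-\rho/2,z+\rho/2)\subset I/H$ with $z\in\rho\mathbb Z$; we index it by $z$. The number of cells is of order $1/(\rho H)$.

For each cell let $\xi_z=(\xi_{z1},\xi_{z2})$ be uniform on the unit disc. With $u=(x-z)/\rho$, define

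$$v_{z1}(x)=\phi(u)\cos tu,\qquad v_{z2}(x)=\phi(u)\sin tu,\qquad \Xi_t=\rho^s\sum_z(\xi_{z1}v_{z1}+\xi_{z2}v_{z2}).$$

Let $\pi$ be the density proportional to $(1-x^2)_+^4$. For dyadic $R\in[\rho,1]$, put

$$d_R=\{1+\log_2\min(1/R,R/\rho)\}^{-2},$$

$$G(x)=\sum_Rd_RR^s\sum_{k\in\mathbb Z}\sum_{p=0}^\ell\beta_{Rkp}\,\chi_p(x/R-k).$$

The $\beta_{Rkp}$ have density $\pi$, and all coefficients are independent. Only finitely many affect the data.

The prior with index $t$ is the law of $m=c_0H^s(G+\Xi_t)(\cdot/H)$. Since $\sum_Rd_R\le4$, it is supported in $\Sigma$ for $0\le t\le t_1$, once $t_1$ is fixed and $c_0$ is small.

The function $\Xi_t$ is centred and independent of $G$, and $\int|(\phi(u)e^{itu})^{(\nu)}|^2du\to\infty$ as $t\to\infty$. We can therefore fix $t_1$ so that the prior means of $\theta_\nu$ at $0$ and $t_1$ differ by at least $c(\rho H)^{2(s-\nu)}$. The process $m^{(\nu)}$ is bounded by $CH^{s-\nu}$, and its values at distance greater than $4H$ are independent. So the prior standard deviations are at most $CH^{2(s-\nu)+1/2}$.

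Let $P_t$ be the law of the sample under the prior with index $t$. We shall prove that

$$\|P_{t_1}-P_0\|_{\mathrm{TV}}\le C(\rho^\gamma/H)^{1/2}, \tag{6.3}$$

with an extra power of $\log(1/\rho)$ if (1.4) is tied.

Take $\rho^\gamma$ to be a small multiple of $H$, or of $H(\log n)^{-C}$ in the tied case. The total variation distance is then at most $1/2$. Because $\gamma>4(s-\nu)$, the prior standard deviations are negligible relative to the difference of the means. An estimator with error $o((\rho H)^{2(s-\nu)})$ would therefore distinguish $P_0$ from $P_{t_1}$ with vanishing error probabilities, which is impossible. This is the usual reduction to two fuzzy hypotheses (Tsybakov 2009, Section 2.7.4). It remains to prove (6.3).

Regard $v_{zk}$ as the vector of its values at the design points, and put

$$\mathbf K_z=\frac{\rho^{2s}}2\frac{d}{dt}\sum_{k=1}^2v_{zk}v_{zk}^{\mathrm T}.$$

Its entries vanish unless both points lie in the cell. The addition formula for the cosine gives

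$$|\mathbf K_z(i,i')|\le C\rho^{2s}(|x_i-x_{i'}|/\rho)^2. \tag{6.4}$$

In particular, its diagonal is zero.

Integration by parts on the disc gives Stein's identity

$$\mathrm E[\xi_{zk}F(\xi_z)]=\mathrm E\big[\tfrac12(1-|\xi_z|^2)\,\partial_kF(\xi_z)\big].$$

Hence, for a smooth compactly supported test function $\varphi$, and conditionally on the design,

$$\frac d{dt}\mathrm E\varphi(y)=\sum_z\mathrm E\big[\tfrac12(1-|\xi_z|^2)\operatorname{tr}\{\mathbf K_z\nabla^2\varphi(y)\}\big]. \tag{6.5}$$

If the right-hand side can be written as $\mathrm E[\varphi(y)S_t]$, the conditional total variation distance is at most $\int_0^{t_1}\mathrm E|S_t|\,dt$.

*Step 3: making the errors regular.* Reveal in addition

$$U_i=\operatorname{artanh}(\varepsilon_i/b)+\beta_i',$$

where the $\beta_i'$ are independent with density $\pi$. This can only increase the total variation distance. The law of $(X_i,U_i)$ does not depend on $t$, and (6.5) holds conditionally on these variables.

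Given $U_i$, the density of $\varepsilon_i$ is proportional to $g(e)\,\pi(U_i-\operatorname{artanh}(e/b))$. Put $a=\exp(-2|U_i|)$. This density is supported on an interval of length of order $a$, on which $b-|e|\asymp a$. On that interval $g\asymp a^{\alpha-1}$ and, for $k=1,2$, both $|g^{(k)}|/g$ and the $k$th derivative of $\operatorname{artanh}(e/b)$ are $O(a^{-k})$. Also, $\pi+|\pi'|+|\pi''|\le C\sqrt\pi$.

It follows that $\zeta_i=\exp(2|U_i|)\varepsilon_i$ has a compactly supported $C^2$ conditional density $p_i$ with

$$\int(p_i')^2/p_i+\int(p_i'')^2/p_i\le C. \tag{6.6}$$

The same is true of $\pi$.

Define $\sigma_i=\exp(-2|U_i|)/(c_0H^s)$ and $\omega_i=\min(1,\sigma_i^{-2})$. For every Borel set $E$ and $a>0$,

$$nP(x_i\in E,\ \sigma_i\le a)\le C|E|a^\alpha,\qquad n\mathrm E[\omega_i1\{x_i\in E\}]\le C|E|. \tag{6.7}$$

The second inequality follows from the first because $\alpha<2$.

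Collect the $\zeta_i$ and the coefficients of $G$ in a vector $\zeta$, with conditional product density $F$. Define the linear map $\mathbf B$ by $(\mathbf B\zeta)_i=G(x_i)+\sigma_i\zeta_i$, so that $y_i=(\mathbf B\zeta)_i+\Xi_t(x_i)$.

Suppose that symmetric matrices $\mathbf M_z$, depending only on $t$ and the $(x_i,\sigma_i)$, satisfy

$$\mathbf B\mathbf M_z\mathbf B^{\mathrm T}=\mathbf K_z. \tag{6.8}$$

Put $\mathbf M=\sum_z\frac12(1-|\xi_z|^2)\mathbf M_z$. Integrating (6.5) by parts twice in $\zeta$ shows that we may take

$$S_t=\operatorname{tr}\{\mathbf M\nabla^2F(\zeta)\}/F(\zeta).$$

The variables $\partial_k\partial_{k'}F/F$, $k\le k'$, are the second-order scores of Bhattacharyya (1946). They are orthogonal by independence, and have bounded second moments by (6.6). Thus, conditionally on the $(X_i,U_i)$ and the $\xi_z$,

$$\mathrm ES_t^2\le C\|\mathbf M\|^2, \tag{6.9}$$

where $\|\cdot\|$ is the Frobenius norm. We now construct small solutions of (6.8).

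*Step 4: interpolation at the precise observations.* For a cell $z$ and a dyadic $R\in[\rho,1]$, let

$$\mathcal B_z(R)=\{i:|x_i-z|\le3R,\ \sigma_i\le R^s\}.$$

These sets increase with $R$. Let $\mathcal E$ be the event that $|\mathcal B_z(\rho)|\le\ell+1$ for every cell. Since

$$(1+\alpha s)(\ell+2)=1+\gamma_{\ell+1}, \tag{6.10}$$

a union bound and (6.7) give $P(\mathcal E^c)\le C\rho^\gamma/H$. On $\mathcal E$, let $R_z$ be the largest $R$ for which $|\mathcal B_z(R)|\le\ell+1$.

Fix $z$, and write

$$R=R_z,\qquad r=\rho/R,\qquad u_i=(x_i-z)/R,\qquad \varsigma_i=\sigma_i/R^s.$$

For a non-empty $\mathcal T\subset\mathcal B_z(R)$, label its elements so that $|u_1|\le\cdots\le|u_k|$, and put

$$r_l=|u_l|+r,\qquad \Pi_l(\mathcal T)=\prod_{i\in\mathcal T\setminus\{l\}}|u_l-u_i|,\qquad Q(\mathcal T)=\min\Big\{1,\min_l\frac{\Pi_l(\mathcal T)}{\varsigma_l}\Big\}.$$

Then define

$$\Psi(\mathcal T)=1\{|u_1|\le r/2\}\frac{Q(\mathcal T)}{r_2\cdots r_k},\qquad\Psi(\emptyset)=1,\qquad\Theta_z=\max_{\mathcal T}\Psi(\mathcal T).$$

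Let $v$ be $v_{z1}$, $v_{z2}$ or one of their $t$-derivatives, regarded as a function of $u=(x-z)/R$. It is supported in $|u|<r/2$, and its $k$th derivative is $O(r^{-k})$. Its divided difference over $\mathcal T$ satisfies

$$|v[\mathcal T]|\le C\,1\{|u_1|\le r/2\}/(r_2\cdots r_k). \tag{6.11}$$

To see this, divide $v$ by the product of $u-u_l$ over the nodes with $|u_l|>r$. Then $v[\mathcal T]$ is the divided difference of this quotient over the remaining nodes. On the support of $v$, each factor has modulus at least $r_l/4$. The mean value theorem gives (6.11).

We claim that there is a polynomial $P$ of degree at most $\ell$, with coefficients bounded by $C\Theta_z$, such that

$$|v(u_i)-P(u_i)|\le C\Theta_z\varsigma_i,\qquad i\in\mathcal B_z(R). \tag{6.12}$$

Following the idea of weighted Fekete points, choose $\mathcal S\subset\mathcal B_z(R)$ to maximize

$$\mathcal V(\mathcal S)=\prod_{\{i,l\}\subset\mathcal S}|u_i-u_l|\Big/\prod_{i\in\mathcal S}\varsigma_i,\qquad\mathcal V(\emptyset)=1.$$

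Let $P$ be the Lagrange interpolant of $v$ on $\mathcal S$.

Deleting a point cannot increase $\mathcal V$, so $\varsigma_l\le\Pi_l(\mathcal S)$ for $l\in\mathcal S$. All distances between nodes are at most 6. Hence $Q(\mathcal T)\ge6^{-\ell}$ for every non-empty $\mathcal T\subset\mathcal S$. Newton's interpolation formula and (6.11) now bound the coefficients of $P$.

For $i\notin\mathcal S$, put $\mathcal T=\mathcal S\cup\{i\}$. The remainder formula gives

$$|v(u_i)-P(u_i)|/\varsigma_i=|v[\mathcal T]|\,\mathcal V(\mathcal T)/\mathcal V(\mathcal S).$$

By maximality, the last ratio is at most one. It is also at most $\mathcal V(\mathcal T)/\mathcal V(\mathcal T\setminus\{l\})=\Pi_l(\mathcal T)/\varsigma_l$ for every $l\in\mathcal T$. It is therefore at most $Q(\mathcal T)$, and (6.12) follows.

*Step 5: the matrices.* Call observation $i$ *precise* if $\sigma_i\le1$. Split the vector of values of $v$ as $v^++v^-$, where $v^+$ is its restriction to the precise observations. Put

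$$N_z=1+\sum_{|x_i-z|\le10}\omega_i,\qquad Z_z=\sum_{i\ne i'\text{ in cell }z}\omega_i\omega_{i'} .$$

Choose an integer $k$ with $|z/R-k|\le1/2$, and let $\tilde P(x)=\chi(x/R-k)P((x-z)/R)$. The cut-off equals one on the cell and vanishes for $|x-z|>3R$. The function $\tilde P$ is a combination of $\ell+1$ terms of $G$, with coefficients bounded by $C\Theta_z/(d_RR^s)$.

Let $e^+$ have these coefficients as its $\beta$-coordinates, and $(v_i^+-\tilde P(x_i))/\sigma_i$ as its $\zeta_i$-coordinates. Then $\mathbf Be^+=v^+$. The $\zeta_i$-coordinate vanishes if $|x_i-z|>3R$, and is otherwise at most $C\Theta_zR^{-s}\omega_i^{1/2}$ in modulus. This follows from (6.12) if $i\in\mathcal B_z(R)$, and from $\varsigma_i>1$ if not. Hence

$$\|e^+\|^2\le CE_z,\qquad E_z:=d_R^{-2}R^{-2s}\Theta_z^2N_z\ge1 .$$

Let $e^-$ have $\zeta_i$-coordinates $v_i^-/\sigma_i$ and no others. Then $\mathbf Be^-=v^-$, and $\|e^-\|^2$ is at most $C$ times the sum of $\omega_i$ over the imprecise observations in the cell.

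Now decompose $\mathbf K_z$ into blocks according to precision.

- The imprecise block is represented by the matrix $\mathbf M_z^0$ with entries $\mathbf K_z(i,i')/(\sigma_i\sigma_{i'})$. Its diagonal is zero, so $\|\mathbf M_z^0\|^2\le C\rho^{4s}Z_z$.
- The mixed blocks vanish unless the cell contains a precise observation. In that case they are represented by $\rho^{2s}$ times symmetrized outer products of vectors $e^+$ and $e^-$. Their squared norm is at most $C\rho^{4s}E_zZ_z$.
- By (6.4), the precise block vanishes unless the cell contains two precise observations. In that case $Z_z\ge1$, and outer products of vectors $e^+$ represent it with squared norm at most $C\rho^{4s}E_z^2$.

A vanishing block is represented by zero. Let $\mathbf M_z^1$ be the sum of the last two representations. Then $\mathbf M_z=\mathbf M_z^0+\mathbf M_z^1$ solves (6.8), and $\|\mathbf M_z^1\|^2\le C\rho^{4s}E_z^2Z_z$.

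The matrices $\mathbf M_z^0$ have disjoint supports. The matrices $\mathbf M_z^1$ and $\mathbf M_{z'}^1$ are orthogonal unless $|z-z'|\le6$ and both cells contain a precise observation. For a given $z$ there are at most $N_z$ such cells $z'$. Therefore

$$\|\mathbf M\|^2\le C\sum_zd_{R_z}^{-4}(\rho/R_z)^{4s}\,\Theta_z^4Z_zN_z^3. \tag{6.13}$$

*Step 6: counting clusters.* Put

$$\gamma'=\min_{1\le j\le\ell}\gamma_j=4s+2\alpha-3+\sum_{i=2}^\ell\min(0,2\alpha i-3).$$

Let $\mathcal L(r)=1+\log(1/r)$ if $2\alpha i=3$ for some $2\le i\le\ell$, and let $\mathcal L(r)=1$ otherwise. For a fixed dyadic $R$, write $r=\rho/R$ and $\Lambda=R^{1+\alpha s}$. We show that

$$\mathrm E[\Theta_z^4Z_zN_z^3;\ \mathcal E,\ R_z=R]\le C\Lambda^{\ell+2}r^{1+\gamma'-4s}\mathcal L(r). \tag{6.14}$$

Bound $\Theta_z^4$ by the sum of $\Psi(\mathcal T)^4$ over sets $\mathcal T\subset\mathcal B_z(R)$ of size $k\le\ell+1$. Expand $Z_z$ as a sum over pairs $(i,i')$. If $R_z=R<1$, then $\mathcal B_z(2R)$ contains a set $\mathcal T'$ of $\ell+2-k$ observations outside $\mathcal T$, and we also sum over all such sets. If $R=1$, then $\Lambda=1$ and we take $\mathcal T'=\emptyset$.

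Each summand now involves boundedly many specified observations. The variable $N_z$ is at most a constant plus a sum over the other observations. That sum is independent of the specified ones and has a bounded third moment by (6.7). So $N_z^3$ contributes only a constant.

By (6.7), summing over an index and taking expectations contributes the following factors:

- $C\Lambda$ for a member of $\mathcal T'$ other than $i,i'$;
- $C\Lambda r$ for a member of $\mathcal T'\cap\{i,i'\}$;
- $C\rho\le Cr$ for a member of $\{i,i'\}$ outside $\mathcal T\cup\mathcal T'$.

If $k_1$ members of $\mathcal T$ lie in the cell, the observations outside $\mathcal T$ thus contribute at most

$$C\Lambda^{\ell+2-k}r^{(2-k_1)_+}. \tag{6.15}$$

It remains to sum over $\mathcal T$. Let $k_0\ge2$ be the largest integer with $k_0\alpha<4$. Put $\alpha_l=\alpha$ for $l\le k_0$ and $\alpha_l=0$ for $l>k_0+1$. Choose $\alpha_{k_0+1}\in[0,\alpha]$ so that $3<\sum_l\alpha_l<4$.

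For $0<a<1$, the conditions $\mathcal T\subset\mathcal B_z(R)$ and $Q(\mathcal T)\ge a$ imply $\varsigma_l\le\min(1,\Pi_l/a)$ for every $l$. By (6.7), the expected number of such sets, per unit volume of $(u_1,\ldots,u_k)$, is at most

$$C\Lambda^k\prod_l(\Pi_l/a)^{\alpha_l}.$$

Integrate this against $4a^3\,da$ over $(0,1)$, and use $\Pi_l\le Cr_l^{l-1}r_{l+1}\cdots r_k$. For $k\ge1$, the expected sum of $\Psi(\mathcal T)^4$ over sets with $k_1$ members in the cell is then at most

$$C\Lambda^k\int\prod_{l=2}^kr_l^{e_l-1}\,du_1\cdots du_k,\qquad e_l=\sum_{i<l}\alpha_i+(l-1)\alpha_l-3. \tag{6.16}$$

The integral extends over $|u_l|\le r/2$ for $l\le k_1$, and over $|u_l|\le3$ otherwise. Only $k_1\ge1$ contributes.

For $l\le k_0$ we have $e_l=2\alpha(l-1)-3$, and for $l>k_0$ we have $e_l>0$. The integrals with $l\ge3$ therefore have product at most

$$Cr^{\gamma'-4s-(2\alpha-3)}\mathcal L(r).$$

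The exponent here is non-positive, so this bound also covers an empty product. The integral over $u_1$ gives $r$. There are now three cases.

- If $k_1\ge2$, the integral over $u_2$ gives $Cr^{2\alpha-3}$.
- If $k_1=1$, that integral, if present, is at most $Cr^{\min(0,2\alpha-3)}\{1+\log(1/r)\}$. Formula (6.15) supplies a further factor $r$. Their product is at most $Cr^{2\alpha-3}$, since $2\alpha-3<1$.
- If $\mathcal T$ is empty, (6.15) supplies $r^2\le r\cdot r^{2\alpha-3}$.

This proves (6.14). Combining it with (6.10) and (6.13), we obtain

$$\mathrm E[\|\mathbf M\|^2;\mathcal E]\le\frac C{\rho H}\sum_Rd_R^{-4}R^{1+\gamma_{\ell+1}}(\rho/R)^{1+\gamma'}\mathcal L(\rho/R). \tag{6.17}$$

Suppose that the minimum in (1.4) is unique. If $\gamma'<\gamma_{\ell+1}$, then $\mathcal L=1$ and the sum is dominated by $R$ near 1, because $d_R^{-4}\le\{1+\log_2(1/R)\}^8$. If $\gamma_{\ell+1}<\gamma'$, it is dominated by $R$ near $\rho$, because $d_R^{-4}\le\{1+\log_2(R/\rho)\}^8$. In both cases (6.17) is at most $C\rho^\gamma/H$. If the minimum is tied, the same bound holds with an extra factor $\log^{10}(1/\rho)$.

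These bounds are uniform in $t\le t_1$. Together with (6.9) and $P(\mathcal E^c)\le C\rho^\gamma/H$, they prove (6.3). □

**Proof of Theorem 4.3.** The identity

$$\gamma_j-2s=2(s-s_j)+(j-s_j)+\{(j+1)\alpha-1\}s_j$$

and the inequality $s>1$ show that $\gamma>2s$ when $\alpha\ge1/2$.

Use five subsamples in place of three. The exceptional events below have probability smaller than any power of $n$. They can be ignored because the final estimator is truncated; set it equal to zero whenever it is undefined.

Put $H'=H\log n$, and partition $[0,1]$ into equal intervals of length of order $H'$. From the fourth subsample choose $\mu\in\Sigma$ and $b'>0$ with two properties. All residuals $Y_i-\mu(X_i)$ lie in $[-b',b']$, and every interval contains residuals within $H'^s$ of each of $-b'$ and $b'$.

Outside an exceptional event, $(m,b)$ has these properties too. For either sign, the function $(m\pm b)-(\mu\pm b')$ is then at most $H'^s$ somewhere in each interval, and at least $-H'^s$ somewhere in it. By (6.2),

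$$\|m-\mu\|_\infty+|b-b'|\le CH'^s. \tag{6.18}$$

Let $\eta'=H^s(\log n)^{s+2/\alpha}$. On the fifth subsample, average $\kappa T(Y_i-\mu(X_i))$ with $j=0$, $a_0=\pm1$, $p\in\{0,1\}$, tolerance $\eta'$, and $b'$ in place of $b$. These four averages depend on $g$ only through $\alpha$.

By Lemma 2.1 and Bernstein's inequality, except with probability $C\exp(-c\log^2n)$, the averages equal

$$\kappa_\pm\,\mathrm E\{\pm(m-\mu)(X)+b'-b\}^p+O(\eta'^pH^{1/2}).$$

Taking $p=0$ estimates $\kappa_\pm$. Dividing the averages for $p=1$ by these estimates, and averaging over the two signs, estimates $b'-b$. Thus

$$|\hat\kappa_\pm-\kappa_\pm|\le CH^{1/2},\qquad|\hat b-b|\le C\eta'H^{1/2}=o(h_*^s),$$

where the last relation uses $\gamma>2s$.

Define $\mathcal C$ with $\hat b+H^s$ in place of $b$. This number lies in $[b,b+2H^s]$, so Lemma 3.1 still holds. Use $\hat b$ and $\hat\kappa_\pm$ in (2.1), and double $C_0$. Replace the statistic $T_a$ with coefficient vector $a$ by $\{T_a+(-1)^pT_{-a}\}/2$.

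Put $e=(\hat b-b)\sum_l|a_l|$. Since every tolerance satisfies $\eta\ge ch_*^s$, we still have $|\tau\pm e|\le\eta$. The new statistic has the same envelope as in Lemma 2.1, and its mean is

$$\tfrac12\{(\tau+e)^p+(\tau-e)^p\}+O\{\eta^p(\eta+H^{1/2})\}.$$

The only bias not already covered by Lemma 3.2 is $e^2$, when $p=2$. Its total contribution is $O(|\hat b-b|^2h_*^{-2\nu})=o(h_*^{2(s-\nu)})$. □

**Proof of Theorem 5.1.** Here $H=n^{-1/(s+1)}$, and $r_n'$ has the order of (1.5) with $\gamma=4s$.

*Upper bound.* Construct $\tilde m$ as in the argument leading to (6.18), using only the known lower endpoint zero. Outside a negligible event, $\|\delta\|_\infty\le A:=C(H\log n)^s$. Then (3.1) holds with this constant $A$.

Use the estimator of Section 3 with $j=1$ and $h_*=H^{1+1/(4s)}$. Replace (2.1) by

$$T(y)=\prod_l(1-\partial_l)\Big[\eta^p\chi_p\Big(\sum_la_ly_l/\eta\Big)\chi(y_0/A)\Big].$$

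For an exponential error, $\mathrm E(F-F')(x+\varepsilon)=F(x)$ whenever $F$ is smooth and compactly supported. Hence $\mathrm ET=\tau^p$ exactly.

For one observation, $\mathrm ET^2\le CA^{2p-1}$. For a pair with $p=2$, we have $\eta=C_0A\rho$ and

$$|T|\le C\,1\{|y_0|+|y_1|\le CA,\ |a_0y_0+a_1y_1|\le2\eta\}.$$

Hoeffding's decomposition bounds the variance of $\hat D$ by

$$C\Big(\frac{A\eta}{n^2h}+\frac{A\eta^2}n\Big)\le CH^{4s+1}(\log n)^C.$$

The mean square bias caused by $\hat f$ is at most $C\eta^{2p}H$. The proof of Theorem 4.1 now applies with $\gamma=4s$ and an extra power of $\log n$.

*Lower bound.* Step 1 of the proof of Theorem 4.2 applies unchanged. In Step 2, take instead

$$G(x)=\sum_{k\in\mathbb Z}\{\beta_{k0}\chi_0(x-4k)+\beta_{k1}\chi_1(x-4k)\},$$

and retain only the cells contained in some interval $[4k-1,4k+1]$. The bounds on the prior means and variances are unchanged. It suffices to prove (6.3) with $\gamma=4s$.

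In the rescaled coordinates, the errors are exponential with rate $\vartheta=c_0H^s$. Given the design, the vectors $y-\Xi_t$ in different blocks $[4k-2,4k+2)$ are independent. Translate one block to $[-2,2)$, and suppose that it contains $n_0$ design points. Its vector has density

$$F(y)=\mathcal G(y)\prod_i\vartheta e^{-\vartheta y_i},\qquad\mathcal G(y)=\int_{\mathcal P(y)}e^{\vartheta\sum_iG(x_i)}\pi_2(\beta)\,d\beta.$$

Here $\pi_2=\pi\otimes\pi$ and $\mathcal P(y)=\{\beta:G(x_i)\le y_i\text{ for all }i\}$. The exponential inside the integral lies between $1/\Lambda$ and $\Lambda:=e^{3\vartheta n_0}$.

If $\beta^*\in\mathcal P(y)$, then $\mathcal P(y)$ contains the cone $\beta_0\le\beta_0^*-2|\beta_1-\beta_1^*|$. Suppose that $\beta^*$ lies in $[-1,1]^2$, at distance $a$ from its boundary. The part of the cone within $a/2$ of $\beta^*$ has $\pi_2$-mass at least $ca^2\pi_2(\beta^*)\ge c\,\pi_2(\beta^*)^2$. Consequently

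$$\pi_2(\beta^*)\le C\{\Lambda\mathcal G(y)\}^{1/2}\qquad\text{for all }\beta^*\in\mathcal P(y). \tag{6.19}$$

Let $i\ne i'$ belong to the same cell, and put $d=|x_i-x_{i'}|$. The weak derivative $\partial_i\mathcal G$ is an integral along the side $\beta_0+\beta_1x_i=y_i$ of $\mathcal P(y)$. The weak derivative $\partial_i\partial_{i'}\mathcal G$ equals $d^{-1}$ times the integrand at the intersection of the two lines, provided this point lies in $\mathcal P(y)$, and is zero otherwise. So (6.19) gives

$$|\partial_i\partial_{i'}F|\le C\Lambda^{3/2}\,\mathcal G^{1/2}\,b_{ii'}\prod_l\vartheta e^{-\vartheta y_l},$$

where, with $I_i=1\{|y_i|\le2\}$,

$$b_{ii'}=\vartheta^2+\vartheta(I_i+I_{i'})+d^{-1}I_iI_{i'}1\{|y_i-y_{i'}|\le d\}.$$

By (6.4), only mixed derivatives occur in (6.5). Integration by parts therefore gives $S_t$ as the sum over blocks of

$$S=\sum_z\tfrac12(1-|\xi_z|^2)\sum_{i\ne i'}\mathbf K_z(i,i')\,\frac{\partial_i\partial_{i'}F}{F}(y-\Xi_t).$$

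Given the design and the $\xi_z$, these terms are independent and centred.

Put $k_{ii'}=\rho^{2s}(d/\rho)^21\{d\le\rho\}b_{ii'}$. Since $F$ vanishes unless every $y_i\ge-3$, the conditional second moment of $S$ is at most

$$C\Lambda^4\,\mathrm E^*\Big(\sum_{i\ne i'}k_{ii'}\Big)^2,$$

where under $\mathrm E^*$ the $y_i+3$ are independent exponentials with rate $\vartheta$.

Now average over the design. The factor $\Lambda^4$ is a product over observations. Its mean is at most $(1+C\vartheta H)^n\le C$, and tilting by it multiplies each design density by a bounded factor. After this tilt the observations are still independent. Their intensity in the block is at most a constant times

$$\mu(dx,dy)=e^{-\vartheta(y+3)}1\{y\ge-3\}\,dx\,dy.$$

Expanding the square gives

$$\mathrm ES^2\le C\Big\{\iint k^2\,d\mu\,d\mu+\int\Big(\int k\,d\mu\Big)^2d\mu+\Big(\iint k\,d\mu\,d\mu\Big)^2\Big\}.$$

Integrating $b_{ii'}^2$ over both responses gives at most $C/d$. The first term is therefore at most

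$$C\rho^{4s}\int_0^\rho(x/\rho)^4\,\frac{dx}x\le C\rho^{4s}.$$

Integrating $b_{ii'}$ over $y_{i'}$ gives at most $C(\vartheta+I_i)$, so the other two terms are at most $C\rho^{4s+2}$. There are $O(1/H)$ blocks. Hence $\mathrm ES_t^2\le C\rho^{4s}/H$, which proves (6.3) with $\gamma=4s$. □
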